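# On Greedy Aggregation With Few P-Values per Interval: A Leave-One-Out Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy aggregation tests $m$ hypotheses over a network by cutting the p-value range at each node into intervals of equal null mass and rejecting the fullest intervals first. Its guarantees rely on large interval counts. This work asks what can be achieved when the counts are small, as they must be in a network of many small nodes. We show that the greedy order remains exactly optimal among procedures that ignore interval labels, whereas the greedy stopping rule can drive the false discovery rate (FDR) to one. The repair is to charge also for the intervals that are one p-value short of selection. The resulting procedure controls the FDR for every $m$, without sample splitting or synthetic nulls, and a variant does so for arbitrary node sizes and unknown null proportions. It nearly matches an oracle that knows the interval probabilities up to their labels, in every network where that oracle makes enough discoveries. With bounded expected counts and a generic level, it loses $O(\log^2 m)$ true discoveries against the best separable rule. In some networks its power tends to one, while the rankings behind the existing finite-sample methods give only trivial power.

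**Index Terms:** Distributed multiple testing, finite-sample FDR control, greedy algorithm, leave-one-out, instance optimality.

## I. Introduction

The false discovery rate (FDR) of Benjamini and Hochberg [1] is the standard error criterion for large collections of tests. When the p-values are spread over a network, the Benjamini–Hochberg (BH) procedure can be run by forwarding them [2] or by forwarding summaries [3]. Pournaderi and Xiang [4] went beyond BH with *greedy aggregation*. Each node cuts $[0,1]$ into intervals of null mass $\epsilon$, and a center node rejects intervals in decreasing order of their counts. They prove that this is asymptotically valid and optimal when $\epsilon$ and the number of nodes are fixed, so that each interval holds a positive fraction of the $m$ p-values.

An interval cannot hold more p-values than its node. In a network of many small nodes the counts therefore stay small, and they never reveal the interval probabilities. The oracle of [4] is then out of reach. *Is the greedy order still the right one, where should it stop, and how much power is attainable?*

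The closest work is by Pournaderi [5], who observes that the greedy stopping rule suffers from a winner's curse and gives two finite-sample remedies. One ranks the intervals with half of the data. The other ranks them after mixing in synthetic nulls, following BONuS [6], and handles unknown null proportions by dividing the level among the nodes. Both degrade the counts before ranking, as does masking [7], [8], and their power is assessed in [5] by simulation. In centralized testing, data can also be reused through conditional calibration [9] or through particular adaptive group weights [10]. To our knowledge, none of this work gives an optimality theory for small counts.

We rank by the full counts and change only the stopping rule. Several ingredients are classical. Our estimate of the false discoveries rests on the add-one identity of Good [11] and Robbins [12]. Leave-one-out analysis of stepwise procedures is standard [13], and our start-up allowance resembles the step-up-down device of [14]. The optimality of the order is a Bahadur–Goodman argument [15]. The benchmark follows the permutation-invariant oracles of [16]–[18].

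We make four contributions. First, we give a closed-form stopping rule with finite-sample FDR control (Theorem 1). Second, we extend it to arbitrary node sizes and unknown null proportions without dividing the level (Theorem 2). Third, we prove that the greedy order is exactly optimal among label-blind procedures and that our rule is nearly optimal instance by instance (Theorems 3–5). Fourth, we find a sharp boundary for sparse signals, which our rule attains and which split or pooled counts miss (Proposition 1).

Section II sets up the problem. Section III presents the procedure, and Section IV removes the need to know the null proportions. Section V treats optimality, and Section VI compares the methods.

## II. Background

### A. False Discovery Rate and Power

Consider $m\ge3$ hypotheses, of which $m_1$ are non-null, and fix $\alpha\in(0,1)$. A procedure makes $R$ rejections, of which $V$ are false and $T=R-V$ are true. We write $\mathsf{FDP}=V/(R\vee1)$, $\mathsf{FDR}=\mathbb E[\mathsf{FDP}]$ and $\mathsf{power}=\mathbb E[T/(m_1\vee1)]$. In the model below $m_1$ is binomial, so
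$$\Big|\mathsf{power}-\frac{\mathbb ET}{\mathbb Em_1}\Big|\le\frac{\mathbb E|m_1-\mathbb Em_1|}{\mathbb Em_1}\le(\mathbb Em_1)^{-1/2}.\tag{1}$$
We therefore work mostly with $\mathbb ET$.

### B. Greedy Aggregation: Problem Setting

In the model of [4], a hypothesis belongs to node $i\in\{1,\dots,N\}$ with probability $q^{(i)}$ and is then null with probability $r_0^{(i)}$. Null p-values are uniform. Node $i$ uses disjoint candidate intervals of length $\epsilon/(q^{(i)}r_0^{(i)})$. List the candidates of all nodes as $I_1,\dots,I_K$. We need only the following consequence.

**Assumption 1.** The hypotheses are i.i.d. Each falls in $I_j$ with probability $p_j$, and is a null falling in $I_j$ with probability $\epsilon$.

The quantities $N$, $K$, $\epsilon$ and $p_j$ may depend on $m$ in any way. Let $n_j$ be the number of p-values in $I_j$ and $z_j$ the number of nulls among them. Their means are
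$$\theta_j:=mp_j\qquad\text{and}\qquad\lambda:=m\epsilon .$$
With known null masses, the rule of [4] rejects the $M$ fullest intervals, where $M$ is the largest integer for which their total count is at least $\lambda M/\alpha$.

## III. Runner-Up Aggregation

### A. Algorithm

Give $I_j$ the score $s_j=n_j+u_j$, where the tie-breakers $u_j$ are independent $\mathsf{Unif}(0,1)$ variables. Put
$$R(t)=\sum_jn_j\mathbf 1\{s_j>t\},\qquad V(t)=\sum_jz_j\mathbf 1\{s_j>t\}.$$
A null p-value is counted in $V(t)$ exactly when the *other* p-values give its interval a score above $t-1$. This suggests estimating $V(t)$ by the *charge*
$$\widehat V(t)=\lambda\,\#\{j:s_j\ge t-1\},\tag{2}$$
which counts the selected intervals and also the runners-up. Fix an allowance $b\ge1$. *Runner-up aggregation* has three steps.

1. **Rank:** Visit the nonempty intervals in decreasing order of score.
2. **Test:** Say that $I_j$ *passes* if $\widehat V(s_j)\le\alpha\big((R(s_j)+1)\vee b\big)$. Stop at the first interval that fails.
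3. **Reject:** If the intervals passed before stopping hold at least $b$ p-values, reject all of these p-values. Otherwise reject nothing.

The allowance prevents an early stop caused by noise in the first few counts. Validity holds for every $b$.

*Remark 1.* The center requests counts in decreasing order, as in [4], and only has to read further ahead. For $b\le m$, a test fails once more than $\alpha/\epsilon$ intervals are charged. With shared tie-breakers, $O(N+\alpha/\epsilon)$ counts and their indices therefore suffice.

### B. Finite-Sample FDR Control

The key fact is deterministic. Let $\mathbf e_j$ denote the $j$-th unit vector.

**Lemma 1.** *Fix counts $n$, distinct tie-breakers and weights $w_l\ge0$. Let $W(t)=\sum_lw_l\mathbf 1\{s_l\ge t-1\}$. For each $j$ with $w_j>0$, let "run $j$" be the procedure applied to $n+\mathbf e_j$ with a charge $\widehat V_j$ such that*
$$\widehat V_j(t)\ge W(t)\ \text{ for all }t,\quad\text{with equality for }t\le s_j+1.\tag{3}$$
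*Let $R_j$ be the number of rejections in run $j$, and let $J$ be the set of $j$ for which run $j$ rejects $I_j$. Then $\sum_{j\in J}w_j/R_j\le\alpha$.*

*Proof.* Throughout, $s_l$ and $R(\cdot)$ refer to $n$. Assume $J\neq\varnothing$, let $j^*\in J$ have the smallest score, and put
$$t^*=s_{j^*}+1,\qquad H=\{l:s_l>t^*\},\qquad B=(R(t^*)+1)\vee b .$$
In run $j^*$, the intervals ahead of $I_{j^*}$ are those in $H$, with unchanged counts. They all pass, and so does $I_{j^*}$. By (3),
$$W(t)\le\alpha\big((R(t)+1)\vee b\big)\quad\text{for }t\in\{t^*\}\cup\{s_l:l\in H\}.\tag{4}$$
In particular, $\sum_{j\in J}w_j\le W(t^*)\le\alpha B$.

It remains to show that $R_j\ge B$ for every $j\in J$. In run $j$ the score of $I_j$ is $s_j+1\ge t^*$, so $H\cup\{j\}$ is an initial segment of the order. Since $I_j$ is rejected, it passes, as does every interval ahead of it. An interval $l\in H$ behind it has charge exactly $W(s_l)$ by (3), and has at least $R(s_l)$ p-values ahead of it. It therefore passes by (4). Thus all of $H\cup\{j\}$ is rejected, and $R_j\ge R(t^*)+1$. Step 3 gives $R_j\ge b$. ∎

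**Theorem 1.** *Under Assumption 1, runner-up aggregation has $\mathsf{FDR}\le\alpha$ for all $m$, $\epsilon$ and $b$.*

*Proof.* By exchangeability,
$$\mathsf{FDR}=\mathbb E\Big[\frac{m\,\mathbf 1\{\text{hypothesis 1 is null and rejected}\}}{R\vee1}\Big].$$
Condition on the tie-breakers and on the counts $n$ of the other $m-1$ hypotheses. The conditional expectation is $\sum_{j\in J}\lambda/R_j$. The charge (2) computed from $n+\mathbf e_j$ satisfies (3) with $w_l=\lambda$, so Lemma 1 applies. ∎

## IV. Robustness Against Unknown Null Proportions

A small node cannot estimate its null proportion accurately. We now dispense with this knowledge, and also with the random assignment of hypotheses to nodes.

**Assumption 2.** The node sizes and the set of true nulls are arbitrary and fixed. Each null p-value is uniform and independent of the collection of all other p-values.

Fix candidate intervals of any lengths and a constant $\kappa>0$. Pair each $I_j$ with a *control interval* $I_j'$ at the same node, such that $|I_j|\le\kappa|I_j'|$ and all intervals at a node are disjoint. For example, take $I_j\subset(0,1/2)$, $I_j'=1-I_j$ and $\kappa=1$. With $n_j'$ the count of $I_j'$, replace (2) by
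$$\widehat V(t)=\kappa\Big(1+\sum_jn_j'\,\mathbf 1\{s_j\ge t-1\}\Big).\tag{5}$$
Mirror counts and the added one come from [7], [8]. There the ranking may not see on which side a p-value under test lies. Here it uses $n_j$ itself.

**Theorem 2.** *Under Assumption 2, runner-up aggregation with the charge (5) has $\mathsf{FDR}\le\alpha$.*

*Proof.* Fix the tie-breakers, and let $Q_j(n,n')=\mathbf 1\{I_j\text{ is rejected}\}/(R\vee1)$. Let $P$ be a null p-value at the node of $I_j$. Conditioning on the other p-values gives
$$\mathbb E\big[\mathbf 1\{P\in I_j\}Q_j(n,n')\big]\le\kappa\,\mathbb E\big[\mathbf 1\{P\in I_j'\}Q_j(n+\mathbf e_j,n'-\mathbf e_j)\big].$$
Summing over $j$ and over the nulls,
$$\mathsf{FDR}\le\mathbb E\sum_{j:\,n_j'\ge1}\kappa n_j'\,Q_j(n+\mathbf e_j,n'-\mathbf e_j).$$
The charge computed from $(n+\mathbf e_j,n'-\mathbf e_j)$ is
$$\kappa\sum_{l\ne j}n_l'\mathbf 1\{s_l\ge t-1\}+\kappa+\kappa(n_j'-1)\mathbf 1\{s_j\ge t-2\}.$$
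It satisfies (3) with $w_l=\kappa n_l'$, so Lemma 1 completes the proof. ∎

The fixed-design guarantee in [5, Theorem 4] gives each node a share of $\alpha$ and its own offsets. Theorem 2 uses one level and one offset for the whole network.

## V. Towards Optimality: Unlabeled Intervals

Unless stated otherwise, Assumption 1 holds and the charge is (2).

### A. Oracle Solution

Let $X_k\in\{0,1,\dots,K\}$ be the interval containing hypothesis $k$, with $0$ meaning none. Call a procedure *label-blind* if it is a randomized map from $X=(X_1,\dots,X_m)$ to subsets of $\{k:X_k\ne0\}$ whose output law is unchanged by permuting the labels $1,\dots,K$. It may be designed with full knowledge of $p=(p_j)$. Greedy aggregation is label-blind. BH is not, since it uses the positions of the intervals.

List the p-values by decreasing score of their interval, and by index within an interval. We call this the *greedy order*.

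**Theorem 3.** *Let a label-blind procedure make $R'$ rejections. Rejecting instead the first $R'$ p-values in the greedy order increases neither $\mathsf{FDR}$ nor $\mathbb EV$, and does not decrease $\mathbb ET$.*

*Proof.* Both procedures are label-blind and the null masses are equal. The law of $(V,R)$ under each is therefore the same for all rearrangements of $p$, and we may rearrange $p$ uniformly at random.

Given $X$, an arrangement has posterior weight proportional to $\prod_jp_j^{n_j}$, and a hypothesis in $I_j$ is null with probability $\epsilon\,\mathbb E[1/p_j\mid X]$. Suppose $n_j\ge n_l$. Pair each arrangement having $(p_j,p_l)=(x,y)$ with the one that swaps these two entries. Since
$$\big(x^{n_j}y^{n_l}-x^{n_l}y^{n_j}\big)\big(1/x-1/y\big)\le0,$$
we get $\mathbb E[1/p_j\mid X]\le\mathbb E[1/p_l\mid X]$. Hence the greedy order minimizes $\mathbb E[V\mid X,R']$, which implies all three claims. ∎

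Only the stopping point is left to choose. Our benchmark is
$$T^*(\alpha')=\sup\{\mathbb ET:\ \text{label-blind procedures with }\mathbb EV\le\alpha'\,\mathbb ER\}.$$
For fixed rejection regions, this constraint is exactly the limiting FDR constraint of [4]. A constraint on $\mathbb E[\mathsf{FDP}]$ would instead reward an informed rule for randomizing between very small and very large values of the FDP [19].

For $Y_j\sim\mathsf{Poisson}(\theta_j)$ and $t\ge1$, let $\pi_j(t)=\mathbb P(Y_j+u_j+1>t)$ and
$$\rho(t)=\sum_j\theta_j\pi_j(t),\qquad v(t)=\lambda\sum_j\pi_j(t).$$
In the *Poisson model*, where the sample size is $\mathsf{Poisson}(m)$, the add-one identity gives $\mathbb ER(t)=\rho(t)$ and $\mathbb EV(t)=\mathbb E\widehat V(t)=v(t)$.

Both functions are $m$-Lipschitz, decrease strictly to zero, and are linear on each $[k,k+1]$. There
$$\frac{dv}{d\rho}=\mu_k:=\frac{\lambda\sum_je^{-\theta_j}\theta_j^{k-1}}{\sum_je^{-\theta_j}\theta_j^{k}}\le1 .$$
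By the Cauchy–Schwarz inequality, $\mu_k$ is nonincreasing in $k$. Thus $v=\psi(\rho)$ for a convex function $\psi$ on $[0,\rho(1)]$, with $\psi(0)=0$ and slopes in $(0,1]$.

*Remark 2.* For large counts the labels cost little. Given any nonempty set $S$ of intervals, choose $t$ with $v(t)=\lambda|S|$. Then
$$\sum_{j\in S}\theta_j-\rho(t)=\sum_j(\theta_j-t)\big(\mathbf 1\{j\in S\}-\pi_j(t)\big)\le\sum_j\mathbb E|Y_j+u_j+1-\theta_j|\le\frac m{\sqrt\lambda}+\frac{2m}\lambda .$$
So as $\lambda\to\infty$, the curve $\psi$ comes within $o(m)$ of the oracle of [4], which chooses $S$ knowing $p$.

### B. Finite-Sample Performance

Define
$$D=(\lambda+\log m)\log m,\qquad\phi(x)=\sqrt{Dx}+D .$$
Constants $C,C_0,C_1$ depend only on $\alpha$, and $C$ may change from line to line.

**Theorem 4.** *Let $0<\delta\le\alpha/2$, $b\ge CD/\delta^2$ and $T^*(\alpha-\delta)\ge4b$. Then runner-up aggregation satisfies*
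$$\mathbb ET\ge T^*(\alpha-\delta)-C\sqrt{D\,T^*(\alpha-\delta)},\tag{6}$$
$$\mathbb ET\ge T^*(\alpha)-\frac C\delta\,\frac{T^*(\alpha)}{T^*(\alpha-\delta)}\sqrt{D\,T^*(\alpha)}.\tag{7}$$

No smoothness is assumed, and the constants do not depend on $N$, $K$ or $p$. For example, let $\lambda=O(\log m)$ and $b=\log^3m$. For each fixed $\alpha'\in[\alpha/2,\alpha)$, the procedure obtains a fraction $1-o(1)$ of $T^*(\alpha')$, uniformly over networks with $T^*(\alpha')\ge4\log^3m$. If $T^*(\alpha')$ is of order $m$, its power is within $O(\log m/\sqrt m)$ of the oracle's at the full level $\alpha$.

The proof uses three lemmas.

**Lemma 2.** *Let $t_0=C_0(\lambda+\log m)$. On an event $\mathcal E$ of probability at least $1-m^{-2}$:*

*(a) $z_j\le\alpha(t_0-1)/8$ for all $j$, so that $z_j\le\alpha n_j/8$ whenever $s_j>t_0$;*

*(b) $|V(t)-v(t)|+|\widehat V(t)-v(t)|\le C\phi(v(t))$ for all $t\ge1$;*

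*(c) $|R(t)-\rho(t)|\le C\phi(\rho(t))$ for all $1\le t\le t_0$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *For each $\alpha'\in[\alpha/2,\alpha]$ there is $x\in[\rho(t_0),\rho(1)]$ with*
$$\psi(x)\le\alpha'x+C\phi(x),\qquad T^*(\alpha')\le x-\psi(x)+C\phi(x),\qquad x\le C\big(T^*(\alpha')+D\big).$$

*Proof.* Take a feasible procedure whose $\mathbb ET$ is within $1$ of $T^*(\alpha')$, with $R'$ rejections. By Theorem 3 we may assume that it rejects an initial segment of the greedy order. Extend the segment, if necessary, to cover all intervals with score above $t_0$. Let $R''$ and $V''$ be the new totals.

The extension loses no true discovery. On $\mathcal E$ it adds at most $\alpha(R''-R')/8+t_0$ nulls, where $t_0$ accounts for one partial interval. Hence $\mathbb EV''\le\alpha'\mathbb ER''+CD$.

Let $\tau\in[1,t_0]$ be the score of the first nonempty interval not wholly rejected, with $\tau=1$ if there is none. That interval holds at most $t_0$ p-values, so on $\mathcal E$,
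$$|R''-\rho(\tau)|+|V''-\psi(\rho(\tau))|\le C\phi(\rho(\tau)).$$
Put $x=\mathbb E\rho(\tau)$. The complement of $\mathcal E$ contributes $O(1/m)$ to expectations. Since $\psi$ is convex and $\phi$ is concave, Jensen's inequality gives
$$|\mathbb ER''-x|\le C\phi(x),\qquad\mathbb EV''\ge\psi(x)-C\phi(x).$$
The first two claims follow.

For the third, every feasible procedure has $\mathbb ER\le T^*(\alpha')/(1-\alpha)$. By Lemma 2(a), thresholding the scores at $t_0$ is feasible unless $\mathbb ER(t_0)\le1/\alpha$. Thus $\mathbb ER''\le\mathbb ER'+\mathbb ER(t_0)\le C(T^*(\alpha')+1)$. Finally, $x\le\mathbb ER''+x/2+CD$. ∎

**Lemma 4.** *There is $C_1$ with the following property. Let $b\ge C_1D$, $t_1\in[1,t_0]$ and $x=\rho(t_1)\ge2b$, and suppose*
$$\psi(y)+C_1\phi(y)\le\alpha(y\vee b)\quad\text{for all }0\le y\le x.\tag{8}$$
*Then on $\mathcal E$ every interval with score above $t_1$ is rejected, and $\mathbb ET\ge x-\psi(x)-C\phi(x)$.*

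*Proof.* Work on $\mathcal E$ and take $C_1$ large. For $t>t_0$, parts (b) and (a) of Lemma 2 give
$$\widehat V(t)\le2v(t)+CD\le4V(t)+CD\le\tfrac\alpha2R(t)+\tfrac\alpha2b\le\alpha(R(t)\vee b).$$
For $t_1<t\le t_0$ and $y=\rho(t)$, parts (b) and (c) together with (8) give
$$\widehat V(t)\le\alpha(y\vee b)-(C_1-C)\phi(y)\le\alpha(R(t)\vee b).$$
So every interval with score above $t_1$ passes. These intervals hold $R(t_1)\ge x-C\phi(x)\ge b$ p-values, and hence are rejected. The bound follows from $T\ge R(t_1)-V(t_1)$. ∎

*Proof of Theorem 4.* Let $x_0$ be given by Lemma 3 at level $\alpha-\delta$. For $y\ge b$, the condition on $b$ makes $\phi(y)$ as small a multiple of $\delta y$ as we wish. Lemma 3 then yields
$$x_0\ge T^*(\alpha-\delta)/2\ge2b,\qquad\psi(x_0)\le(\alpha-\delta/2)x_0 .$$
By convexity, $\psi(y)\le(\alpha-\delta/2)y$ for $y\le x_0$. Also $C_1\phi(y)\le(\delta/4)(y\vee b)$. Thus (8) holds up to $x_0$, and Lemmas 3 and 4 give (6).

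For (7), let $x$ be given by Lemma 3 at level $\alpha$, and put $\Delta=\sqrt{DT^*(\alpha)}$. Both $\phi(x_0)$ and $\phi(x)$ are at most $C\Delta$. If $x\le x_0$, the preceding application of Lemma 4 suffices, because $y-\psi(y)$ is nondecreasing.

Otherwise put $\sigma=A\Delta/(\delta x_0)$ for a large constant $A$. Then $\sigma x$ is bounded by the error term in (7). If $\sigma\ge1$, then $T^*(\alpha)\le2x\le2\sigma x$ and (7) is trivial.

If $\sigma<1$, let $x_1=(1-\sigma)x+\sigma x_0$. The concave function $g(y)=\alpha y-\psi(y)$ satisfies $g(x_0)\ge\delta x_0/2$ and $g(x)\ge-C\Delta$. Hence $g\ge(A/2-C)\Delta\ge C_1\phi(x)$ at $x_0$ and at $x_1$, and therefore between them. So (8) holds up to $x_1$, and
$$\mathbb ET\ge x_1-\psi(x_1)-C\Delta\ge x-\psi(x)-\sigma x-C\Delta\ge T^*(\alpha)-\sigma x-C\Delta .\qquad∎$$

The procedure of Section IV keeps this power when the intervals are approximately calibrated, for instance from a pilot sample.

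**Corollary 1.** *Let the hypotheses be i.i.d. and $0\le\eta\le\delta/4$. Suppose each candidate has null mass in $[\epsilon,(1+\eta)\epsilon]$ and each control has total mass at most $(1+\eta)\epsilon/\kappa$. Compute $T^*$ as if the null mass in excess of $\epsilon$ were non-null, which can only increase it. Under the conditions of Theorem 4, with $C$ depending also on $\kappa$, the charge (5) gives*
$$\mathbb ET\ge(1-C\eta)\,T^*(\alpha-\delta)-C\sqrt{D\,T^*(\alpha-\delta)} .$$

*Proof.* The relabeled model satisfies Assumption 1. In the Poisson model, the charge (5) and the actual number of nulls with score above $t$ have means at most $(1+\eta)v(t)+\kappa$. The control counts are truncated like the $z_j$ in Appendix A, so that argument bounds both quantities by $(1+\eta)v(t)+C\phi(v(t))$. Lemma 4 then holds with $(1+\eta)\psi$ in place of $\psi$. It applies at $x_0$, since $(1+\eta)(\alpha-\delta/2)\le\alpha-\delta/4$. ∎

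### C. Asymptotic Performance With Bounded Counts

Call a rule *separable* if, given $X$, it rejects each p-value with a probability that depends only on the count of its own interval. Against such rules, even when they are tuned to $p$, finite-sample validity is almost free.

**Assumption 3.** As $m\to\infty$, $\lambda$ is fixed and the $\theta_j$ are uniformly bounded. Moreover, $(\alpha\rho-v)/m$ converges pointwise to a function that vanishes, with positive derivative, at a non-integer $t_\infty>1$.

For instance, suppose that $K/m$ has a positive limit and that the empirical law of the bounded $\theta_j$ converges. If $\lambda/\alpha$ lies strictly between the mean of the limit law and the top of its support, the assumption holds for all but countably many $\alpha$.

**Theorem 5.** *Under Assumption 3, let $\log^2m\ll b\ll m$. Let $T_{\rm sep}$ be the supremum of $\mathbb ET$ over separable rules with $\mathbb EV\le\alpha\mathbb ER$. Then runner-up aggregation satisfies*
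$$\mathbb ET\ge T_{\rm sep}-O(\log^2m),$$
*and $\mathsf{FDP}=\alpha+O(\log m/\sqrt m)$ with probability at least $1-m^{-2}$.*

*Proof.* See Appendix B. ∎

Here $T_{\rm sep}$ is of order $m$, so the relative loss is $O(\log^2m/m)$.

## VI. Comparison With Existing Methods

Fix $c>0$, $0<\beta<1$ and $a>1/\alpha$. Let $\lambda=c\log m$ and $K\asymp m/\log m$. Suppose that all non-nulls lie in $\lceil m^{1-\beta}\rceil$ *signal intervals* with $\theta_j=a\lambda$. Write $h(x)=x\log x-x+1$.

We consider the two rankings on which [5] is built, each with an arbitrary stopping rule and a fixed parameter $\gamma>0$.

- A *split-count* procedure uses a fixed number of equal folds. In each fold it rejects along an initial segment of the intervals, ranked by their counts in a disjoint fraction $\gamma<1$ of the data.
- A *pooled-count* procedure adds i.i.d. synthetic p-values, $\gamma\lambda$ per interval on average. It rejects along an initial segment of the intervals, ranked by their total counts.

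**Proposition 1.** *As $m\to\infty$, the following hold.*

*(i) If $\beta<c\,h(a)$, runner-up aggregation with $b=\log^3m$ has $\mathsf{power}\to1$.*

*(ii) If $\beta>c\,h(1/\alpha)$, the original greedy rule has $\mathsf{FDR}\to1$.*

*(iii) We have $\mathsf{power}\le\mathsf{FDR}+o(1)$ for*

- *every label-blind procedure, if $\beta>c\,h(a)$;*
- *every split-count procedure, if $\beta>c\,\gamma h(a)$;*
- *every pooled-count procedure, if $\beta>c\,(1+\gamma)\,h\big(\frac{a+\gamma}{1+\gamma}\big)$.*

*Proof.* (i) Choose $a'\in(1,a)$ with $c\,h(a')>\beta$, and consider rejecting the intervals with $n_j>a'\lambda$. By Chernoff's bound, the expected number of rejections outside the signal intervals is at most $m^{1-ch(a')+o(1)}=o(\mathbb Em_1)$. A p-value in a signal interval is rejected with probability $1-o(1)$. So $\mathbb EV/\mathbb ER\to1/a<\alpha$, and $T^*(\alpha-\delta)\sim\mathbb Em_1$ for small fixed $\delta$. Now apply (6) and (1).

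(iii) For label-blind procedures, Theorem 3 and (1) reduce the claim to initial segments of the greedy order. In all three cases the ranking count has mean $\nu\lambda$ in a null interval and $\bar a\nu\lambda$ in a signal interval, where
$$(\nu,\bar a)=(1,a),\qquad(\gamma,a),\qquad\Big(1+\gamma,\frac{a+\gamma}{1+\gamma}\Big),$$
respectively. Choose $a'>\bar a$ with $c\nu h(a')<\beta$. Call an interval *high* if its ranking count is at least $a'\nu\lambda$. By Chebyshev's inequality, high intervals hold $o_p(m_1)$ non-nulls.

With Poisson sample sizes, the null intervals are independent. Each is high and holds a p-value under test with probability $m^{-c\nu h(a')+o(1)}$, by Stirling's formula. There are thus $m^{1-c\nu h(a')+o(1)}\gg m_1$ such intervals, except with superpolynomially small probability. Conditioning on the sample sizes multiplies this probability by a polynomial factor only.

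If every rejected segment lies within the high intervals, then $T=o_p(m_1)$. Otherwise some segment contains all of its high intervals, and $\mathsf{FDP}=1-o_p(1)$. In both cases $T/(m_1\vee1)\le\mathsf{FDP}+o_p(1)$. Take expectations.

(ii) The original rule rejects every interval with $n_j\ge\lambda/\alpha$. By the same count, $m^{1-ch(1/\alpha)+o(1)}\gg m_1$ of these are null intervals. ∎

The bound in (iii) is the performance of a coin toss that rejects everything or nothing. Hence $\beta=c\,h(a)$ is the exact boundary for label-blind procedures, and runner-up aggregation attains it. The other three thresholds are strictly smaller, because $h$ is increasing and strictly convex on $[1,\infty)$ with $h(1)=0$. For $\alpha=0.2$ and $a=10$ they are as follows.

| Method | Threshold for $\beta/c$ | Behavior |
|---|---|---|
| Original greedy rule | 4.05 | FDR tends to one above it |
| Split counts, $\gamma=1/2$ | 7.01 | trivial power above it |
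| Pooled counts, $\gamma=1$ | 9.75 | trivial power above it |
| Runner-up aggregation | 14.03 | power tends to one below it |

*Remark 3.* Proposition 1 concerns a fixed ranking with fixed $\gamma$. It does not cover iterative refitting [6] or a vanishing fraction of synthetic nulls. Informally, (2) is the average, noise-free form of the pooled-count estimate as that fraction tends to zero.

## VII. Conclusion

With few p-values per interval, the greedy order is still the best label-blind order, and only its stopping rule needs repair. Charging for the runners-up gives finite-sample FDR control and nearly the power of an oracle that knows the network up to labels. Our optimality results concern a given grid with nearly equal null masses, and the procedure reports nothing below its allowance $b$. Choosing $\epsilon$ and $b$ from the same data, while keeping exact control, remains open.

## Appendix A: Proof of Lemma 2

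A $\mathsf{Poisson}(m)$ variable equals $m$ with probability at least $1/(e\sqrt m)$. It therefore suffices to bound the failure probability by $m^{-4}$ in the Poisson model, where the triples $(n_j,z_j,u_j)$ are independent. Put $L=\lambda+\log m$.

*Truncation.* For $Y\sim\mathsf{Poisson}(\theta)$ and $y\ge0$,
$$\mathbb P(Y>y)\le\mathbb E[Y\mathbf 1\{Y>y\}]=\theta\,\mathbb P(Y+1>y).$$
Since $K\lambda\le\sum_j\theta_j\le m$, Chernoff's bound gives $\sum_j\mathbb E[z_j\mathbf 1\{z_j>CL\}]\le m^{-9}$. This proves (a) for large $C_0$.

Call $I_j$ *light* if $\theta_j\le2t_0$ and *heavy* otherwise. With a larger $C$, the same argument gives $\sum_{\rm light}\mathbb E[n_j\mathbf 1\{n_j>CL\}]\le m^{-9}$. For the heavy intervals, both $\sum\mathbb P(n_j\le t_0)$ and $\sum\mathbb E[n_j\mathbf 1\{n_j\le t_0\}]$ are at most $me^{-t_0/4}\le m^{-9}$.

*Fixed $t$.* We may now discard an event of probability $3m^{-9}$, at the cost of changing the means by $O(m^{-9})$. Then $V(t)$, $\widehat V(t)$ and the light part of $R(t)$ coincide with sums of independent variables in $[0,CL]$. Each such sum has variance at most $CL$ times its mean. For $t\le t_0$, the heavy part of $R(t)$ coincides with the Poisson variable $\sum_{\rm heavy}n_j$. By Bernstein's inequality, the bounds in (b) and (c) fail at a given $t$ with probability at most $m^{-9}$.

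*All $t$.* Choose a grid of at most $m+3$ points in $[1,\infty]$, containing $1$, $t_0$ and $\infty$, such that $\rho$ changes by at most $1$ between neighbors. The same then holds for $v$. Take a union bound over the grid. Monotonicity of $R$, $V$ and $\widehat V$ extends the bounds to all $t$, because $\phi(x+1)\le2\phi(x)$. ∎

## Appendix B: Proof of Theorem 5

Let $k=\lfloor t_\infty\rfloor$. For large $m$, the function $\alpha\rho-v$ is linear on $[k,k+1]$, with a root $t_m\to t_\infty$ and slope $(\mu_k-\alpha)|\rho'|\ge c_0m$ for some $c_0>0$. In particular, $\mu_k-\alpha\ge c_0$ and $|\rho'|\ge c_0m$ there. Put $T^\circ=\rho(t_m)-v(t_m)$.

The laws $\mathsf{Bin}(m,p_j)$ and $\mathsf{Bin}(m-1,p_j)$ are within $O(1/m)$ of $\mathsf{Poisson}(\theta_j)$ in total variation. Hence the means of $R(t)$, $V(t)$ and $\widehat V(t)$ differ from their Poisson values by $O(1)$. The same holds for $R$ and $V$ under any separable rule.

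*Step 1: the benchmark.* Let $\bar R$ and $\bar V$ be the Poisson means for a feasible separable rule. The curve $\psi$ fills the count levels in increasing order of null fraction, so
$$\alpha\bar R+O(1)\ge\bar V\ge\psi(\bar R)\ge\alpha\rho(t_m)+\mu_k(\bar R-\rho(t_m)).$$
Thus $\bar R\le\rho(t_m)+O(1)$ and $T_{\rm sep}\le T^\circ+O(1)$.

*Step 2: the stopping point.* Let $\omega=A\log m/\sqrt m$ with $A$ large, and note that $D\asymp\log^2m$. The concave function $g(y)=\alpha y-\psi(y)$ is of order $m$ at $y=\rho(k+1)$. Hence $g(y)\ge c_1y$ for smaller $y$, with $c_1>0$. Between $\rho(k+1)$ and $\rho(t_m+\omega)$ we have $g\ge c_0m\omega\ge C_1\phi(m)$. So Lemma 4 applies with $t_1=t_m+\omega$.

On $\mathcal E$, Lemma 2 also gives $R(t_m-2\omega)>R(t_m-\omega)$. Some interval therefore has a score $s\in(t_m-2\omega,t_m-\omega]$. It fails, because $R(s)\ge b$ and
$$\widehat V(s)-\alpha R(s)\ge c_0m\omega-C\phi(m)>1 .$$

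Put $t_-=(k+t_\infty)/2$. Let $\tau$ be the largest score in $(t_-,k+1)$ of a failing interval, with $\tau=t_-$ if there is none. On $\mathcal E$,
$$|\tau-t_m|\le2\omega,\qquad(R,V)=(R(\tau),V(\tau)),\qquad\widehat V(\tau)>\alpha R(\tau).\tag{9}$$
Together with Lemma 2, this proves the claim about the FDP.

*Step 3: expectations at $\tau$.* Let $(F,f)$ be any of $(R,\rho)$, $(V,v)$ and $(\widehat V,v)$. For $t\in(k,k+1]$, up to one bounded term,
$$F(k)-F(t)=\sum_j\xi_j\mathbf 1\{u_j<t-k\},$$
where $\xi_j$ is $k\mathbf 1\{n_j=k\}$, $z_j\mathbf 1\{n_j=k\}$ or $\lambda\mathbf 1\{n_j=k-1\}$, respectively.

Condition on all $(n_j,z_j)$. Let $t$ decrease from $k+1$ to $t_-$, revealing the tie-breakers that are at least $t-k$. The sum above, divided by $t-k$, is a bounded martingale, and $\tau$ is a stopping time. Optional stopping gives
$$\mathbb E\,\frac{F(k)-F(\tau)}{\tau-k}=f(k)-f(k+1)+O(1).$$
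Since $f$ is linear on $[k,k+1]$, the variable $Z=F(k)-f(k)-F(\tau)+f(\tau)$ satisfies $\mathbb E[Z/(\tau-k)]=O(1)$.

On $\mathcal E$ we have $|Z|=O(\sqrt m\log m)$ and $(\tau-k)^{-1}=(t_m-k)^{-1}+O(\omega)$. Off $\mathcal E$ we have $|Z|=O(m)$. Hence $\mathbb EZ=O(\log^2m)$, that is,
$$\mathbb EF(\tau)=f(\mathbb E\tau)+O(\log^2m).\tag{10}$$

By (9) and (10), $(\alpha\rho-v)(\mathbb E\tau)\le O(\log^2m)$, so $\mathbb E\tau\le t_m+O(\log^2m/m)$. The function $\rho-v$ is nonincreasing and $m$-Lipschitz. Applying (10) once more,
$$\mathbb ET=(\rho-v)(\mathbb E\tau)+O(\log^2m)\ge T^\circ-O(\log^2m).$$
Step 1 completes the proof. ∎
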